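\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\betab}{\boldsymbol{\beta}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\qb}{\boldsymbol{q}}
\newcommand{\cb}{\boldsymbol{c}}
\newcommand{\db}{\boldsymbol{d}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\hb}{\boldsymbol{h}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\wb}{\boldsymbol{w}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tree}{\mathcal{G}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\lap}{\mathcal{L}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\children}{\mathrm{Child}}
\newcommand{\card}{\mathrm{Card}}

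\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Least Squares Among All Estimators]{Least Squares Is Nearly Optimal Among All Estimators For One Or Two Hierarchies Of Counts With Large Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The noisy measurements of the 2020 U.S. Census are counts for a hierarchy of geographic units, with discrete Gaussian noise added. Cumings-Menon and Zhuravlev showed how to compute the generalized least squares (GLS) estimator from them. Its guarantee covers only linear unbiased competitors, and it ignores that counts are nonnegative integers, most of them very small. This paper bounds what any other estimator can gain. Let $\rho$ be the privacy-loss budget, and suppose one count is measured at each vertex of one or two hierarchies, with Gaussian or discrete Gaussian noise. If the leaf counts are independent Poisson variables with known but arbitrary means, we show that least squares, with these means added as observations, has mean squared error within a factor $e^{\rho}$ of the best possible for every linear query. The factor does not depend on the trees, the population size, or the sparsity. The result extends to vector-valued vertices and to other independent counts, with constants that depend on a conditioning parameter and a dispersion parameter. Without a prior, GLS is minimax up to the same factor, and its confidence intervals have asymptotically minimax length as $\rho\to0$. For three hierarchies no such factor exists: at any fixed $\rho\le 9$, an unbiased nonlinear estimator can beat GLS by a factor of order $N^{1/3}$, where $N$ is the number of leaves. For arbitrary designs and Poisson counts, near-optimality returns once $\rho$ is below a constant divided by the logarithm of the expected population.
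\end{abstract}

\maketitle

\section{Introduction}

The Disclosure Avoidance System (DAS) of the 2020 Census adds independent noise to tabulations for each unit in a geographic hierarchy \citep{abowd}. The resulting noisy measurements are public, and they take the form
\begin{equation}\label{eq:model}
\yb=S\betab+\ub,
\end{equation}
where $\betab\in\nn^N$ is the confidential histogram, $S\in\zz^{M\times N}$ encodes the tabulations, and $\ub$ is the noise. \citet{cmz} gave a two-pass algorithm for the generalized least squares (GLS) estimator of $\betab$, which was used to publish ``full-information'' confidence intervals (CIs) for queries $\qb^\top\betab$. The justification for this choice is Aitken's Theorem, by which GLS is the best linear unbiased estimator (BLUE).

A data user would like to know more than this, namely whether \emph{any} method could extract appreciably more from $\yb$. There are two reasons to suspect so. First, most cells of a census histogram are empty or nearly so, and nonlinear methods that enforce nonnegativity improve accuracy in practice \citep{ghazi}. Second, $\betab$ lies on a lattice, and in other linear models with integer parameters this allows the BLUE to be beaten \citep{teunissen}. Large-sample theory does not settle the matter, because there are more cells than people.

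The purpose of this paper is to answer this question. Let $V$ be the diagonal matrix of the variance parameters of the noise, and let $J=S^\top V^{-1}S$. To describe sparsity, suppose the cell counts are independent, with mean vector $\mub$ and diagonal variance matrix $D$. Adding $\mub$ to the regression as one more observation of $\betab$, with variance $D$, gives the least squares estimator and nominal variance
\begin{equation}\label{eq:ls}
\hat\betab=(D^{-1}+J)^{-1}\big(D^{-1}\mub+S^\top V^{-1}\yb\big),\qquad
\tau^2=\qb^\top(D^{-1}+J)^{-1}\qb .
\end{equation}
Dropping the terms in $D^{-1}$ gives the GLS estimator $\tilde\betab$ and its nominal variance $\tau_0^2=\qb^\top J^{-1}\qb$.

We prove that, for one or two hierarchies and a small privacy-loss budget, no estimator has mean squared error (MSE) much below $\tau^2$, under the conditions listed in Section \ref{sec:assumptions}. Thus, once the means and variances of the cells are used as weights, nonnegativity and integrality have almost nothing left to contribute. The hierarchical structure is essential, since the statement is false for three hierarchies.

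\begin{example}
A tract contains 100 blocks. The size of a small demographic group is measured in the tract and in each block, with variance parameter $20$. Each person affects two measurements, so the budget defined below is $\rho=2/20$. We want the size of the group in a district made up of 50 of the blocks. The GLS estimator has $\tau_0^2\approx505$. If the block counts are independent Poisson variables with mean $0.2$, then $\tau^2\approx7.44$, so sparsity is worth a great deal. Theorem \ref{thm:main} shows that every estimator, including the exact posterior mean over nonnegative integer histograms, has MSE at least $e^{-0.1}\tau^2\approx6.73$. \qed
\end{example}

The remainder of this section gives notation, background, assumptions, and the main results. Section \ref{sec:estimator} derives the error of $\hat\betab$. Section \ref{sec:scores} describes our lower bound technique, and Section \ref{sec:three} describes the design with three hierarchies. Section \ref{sec:comparison} compares our results with those of \citet{cmz}, and Section \ref{sec:conclusion} concludes. The main results are proved in the appendices.

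\subsection{Notation}\label{sec:notation}

For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. We write $A\circ B$ for the entrywise product, and $f[A]$ for the matrix obtained by applying $f$ to each entry of $A$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. An \emph{estimator} is any measurable function $T$ of $\yb$. It may depend on $\qb$ and on the distribution of $\betab$.

Cells are indexed by $a$. We write $\eb_a$ for the corresponding unit vector, $\sv_a=S\eb_a$, and $D_a=D[a,a]$. On $\rr^M$ we use the inner product $\langle\zb,\zb'\rangle=\zb^\top V^{-1}\zb'$ and its norm $\|\cdot\|$. The \emph{budget} is
\[
\rho=\max_a\|\sv_a\|^2=\max_aJ[a,a].
\]
When $S$ is nonnegative, releasing $\yb$ satisfies $\rho$-zero-concentrated differential privacy with respect to changing one record \citep{bun,cks}.

In a hierarchical design, each cell is a pair $a=(b,i)$ consisting of a block $b$ and a demographic type $i\in\{1,\dots,n\}$. A \emph{hierarchy} is a rooted tree $\tree$ whose leaves are the blocks, together with measurements $\yb(v)=S(v)\betab(v)+\ub(v)$ for $v\in\tree$. Here, for any $\cb\in\rr^N$, the vector $\cb(v)\in\rr^n$ is the sum of $\cb$ over the blocks below $v$. Let $J(v)=S(v)^\top V(v)^{-1}S(v)$, where $V(v)$ is the block of $V$ for vertex $v$. Vertices may be left unmeasured, in which case $J(v)=0$. The children of $v$ are denoted by $\children(v)$.

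\subsection{The Decennial Census Setting}\label{sec:setting}

The DAS uses \emph{discrete Gaussian} noise, which has probability mass proportional to $\exp(-x^2/(2\sigma^2))$ on $\zz$. Such a variable $u$ satisfies $Ee^{tu}\le e^{\sigma^2t^2/2}$ for all real $t$, and $\var(u)\le\sigma^2$ \citep{cks}.

Designs with two hierarchies arise in two ways. First, the two main 2020 data products were measured on different trees, and \citet{cmz} use both. Second, one tree can be counted twice, with its tabulations divided between the copies. The redistricting measurements have $n=2{,}016$ and consist of eleven tabulations \citep{abowd}. Nine are the fully detailed table and the eight marginals of voting age $\times$ Hispanic origin $\times$ race, and the other two are nested classifications of housing type. Each of these two families is closed under cross-classification, which motivates Assumption \ref{as:tree}(b) below.

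The production budget for these measurements was $\rho=2.56$, and at that budget our general constants are too large to be numerically informative. Our results describe how the gap between linear and nonlinear estimators depends on the budget and the design, and we do not claim a value for this gap in the 2020 Census.

\subsection{Previous Literature}

Least squares on trees of counts goes back to \citet{hay}. The vector-valued case is treated by \citet{cmz} and by \citet{ghazi}. The latter paper also adds a nonlinear step, whose benefit is established empirically. The estimators in these papers are proved optimal among linear unbiased estimators.

If the parameter ranges over $\rr^N$ and the noise is Gaussian, it is classical that GLS is minimax, and \citet{donoho} shows that affine estimators of linear functionals are nearly minimax over convex sets. These results do not cover lattices or discrete priors, and Theorem \ref{thm:three} shows that the difference matters. For integer parameters, \citet{hammersley} bounds the variance of unbiased estimators of one normal mean, and \citet{teunissen} shows that the BLUE is dominated. The smoothing parameter of \citet{mr} gives conditions under which a lattice is indistinguishable from a continuum, at the price of noise variances that grow like $\log N$. It concerns the flat prior, and our bounds for hierarchies have no such logarithm.

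In the privacy literature, \citet{nt} show that a suitably chosen Gaussian mechanism is nearly optimal among unbiased mechanisms, and \citet{ntz} show that nonlinear projection helps when the population is small. These papers choose the mechanism, whereas we take the measurements as given and treat each query separately. \citet{awan} approximate the posterior of privatized statistics when their number is fixed and the sample size diverges. Theorem \ref{thm:ci} places no restriction on the dimension.

Our lower bounds belong to the general class of \citet{ww}, and the simplest is a discrete version of the bound of \citet{bz}. Combining several shifted likelihood ratios is the idea of \citet{barankin}. The summation by parts identity we use is due to \citet{chen} for the Poisson distribution and to \citet{cp} in general. The new ingredients are the placement of two hierarchies on opposite sides of this identity, a choice of shifts that cancels low-order terms, and a bound on entrywise powers of a hierarchical information matrix. The example with three hierarchies is inspired by the rigidity of integer-valued height functions on expanders \citep{psy}.

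\subsection{Assumptions}\label{sec:assumptions}

Each result states which of the following assumptions it needs.

\begin{enumerate}[label=(\roman*)]
\item\label{as:noise} Model \eqref{eq:model} holds with an integer matrix $S$. The elements of $\ub$ are independent of each other and of $\betab$. Element $j$ is a mean-zero Gaussian or discrete Gaussian variable with parameter $V[j,j]>0$.

\item\label{as:tree} The measurements consist of one or two hierarchies over the same cells. For some $\gamma\ge1$, each hierarchy satisfies one of the following conditions.
\begin{enumerate}[label=(\alph*)]
\item At each measured vertex, $J(v)$ is nonsingular with condition number at most $\gamma$.
\item There is a family $\Pi$ of partitions of $\{1,\dots,n\}$ that is closed under common refinement. The measurements at each measured vertex $v$ are the counts of all parts of each $\pi\in\Pi$, with variance parameter $1/\rho(v,\pi)$, and $\sum_{\pi}\rho(v,\pi)\le\gamma\min_\pi\rho(v,\pi)$.
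\end{enumerate}

\item\label{as:prior} The counts $\beta_a$ are independent. The mass function $p_a$ of $\beta_a$ is positive exactly on an interval of $\nn$, and it has mean $\mu_a$ and variance $D_a\in(0,\infty)$. Moreover $\theta<\infty$, where
\[
\kappa_a=\frac{1}{p_a(\beta_a)}\sum_{l>\beta_a}(l-\mu_a)p_a(l),\qquad
\theta=1+\max_a\sqrt{\var(\kappa_a)/D_a}.
\]
\end{enumerate}

The parameter $\gamma$ depends only on individual vertices. When $n=1$ we can take $\gamma=1$ for any variances. In case (b), $\gamma$ depends only on the budget shares of the tabulations and not on $n$.

The parameter $\theta$ measures dispersion. For Poisson counts $\kappa_a=\mu_a$, so $\theta=1$. For binomial counts with parameters $(m,p)$ we have $\kappa_a=p(m-\beta_a)$, so $\theta\le2$. For negative binomial counts with shape $r$ we have $\kappa_a=\mu_a(1+\beta_a/r)$, so $\theta$ is the largest variance-to-mean ratio. The means may be arbitrarily small, large, or uneven.

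\subsection{Main Results}

Our first result compares least squares with all estimators. It is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:noise}--\ref{as:prior} hold. Then, for every $\qb\in\rr^N$ and every estimator $T$,
\begin{equation}\label{eq:main}
E(\qb^\top\hat\betab-\qb^\top\betab)^2\le\tau^2\le(1+\varepsilon)\,E(T-\qb^\top\betab)^2,
\end{equation}
where $\varepsilon=\max\{\gamma,\theta^2\}(e^\rho-1)$. If $\rho\le1/32$, then \eqref{eq:main} also holds with
\[
\varepsilon=\max\big\{49\,\theta^2\rho,\ 16\,\gamma e^{-1/(12\rho)}\big\}.
\]
\end{theorem}

For $n=1$ and Poisson counts, the first bound gives $1+\varepsilon=e^\rho$. The second bound shows that $\gamma$ has little effect until it is exponentially large in $1/\rho$.

The next result treats $\betab$ as fixed and concerns the GLS estimator itself. It is proved in Appendix \ref{app:minimax}. Its second part depends only on the budget of a single vertex, so it applies to trees of any depth.

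\begin{theorem}\label{thm:minimax}
Suppose Assumptions \ref{as:noise} and \ref{as:tree} hold and $J$ is nonsingular. Then, for every $\qb$ and every estimator $T$,
\begin{equation}\label{eq:minimax}
\var(\qb^\top\tilde\betab)\le\tau_0^2\le(1+\varepsilon)\sup_{\betab\in\nn^N}E(T-\qb^\top\betab)^2,
\end{equation}
where $\varepsilon$ is as in Theorem \ref{thm:main} with $\theta=1$. Suppose in addition that there is one hierarchy, that each parent has at least $k\ge2$ children, and that the diagonal entries of each $J(v)$ are at most $\rho_0<\log k$. Then \eqref{eq:minimax} also holds with $\varepsilon=\gamma k(e^{\rho_0}-1)/(k-e^{\rho_0})$.
\end{theorem}

The third result shows that least squares also gives nearly the shortest intervals. It is proved in Appendix \ref{app:ci}.

\begin{theorem}\label{thm:ci}
For all $\alpha,\eta\in(0,1)$ there is $\Delta_0>0$, depending only on $\alpha$ and $\eta$, such that the following statements hold for $\qb\neq\boldsymbol 0$ under Assumptions \ref{as:noise} and \ref{as:tree}.
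\begin{enumerate}[label=(\alph*)]
\item Suppose Assumption \ref{as:prior} holds and $\max\{\gamma,\theta^2\}(\rho+\|\qb\|_\infty^2/\tau^2)\le\Delta_0$. Then
\[
E\sup_x\big|P(\qb^\top\betab\le\qb^\top\hat\betab+x\tau\mid\yb)-\Phi(x)\big|\le\eta .
\]
Also, every interval computed from $\yb$ that contains $\qb^\top\betab$ with probability at least $1-\alpha$ has expected length at least $(1-\eta)2z_\alpha\tau$.
\item Suppose $J$ is nonsingular and $3\gamma\rho\le\Delta_0$. Then $\qb^\top\tilde\betab\pm z_\alpha\tau_0$ has coverage at least $1-\alpha-2\eta$ for each $\betab\in\nn^N$. Also, every CI with coverage at least $1-\alpha$ for all $\betab\in\nn^N$ has worst-case expected length at least $(1-\eta)2z_\alpha\tau_0$.
\end{enumerate}
\end{theorem}

The last two results describe what happens without Assumption \ref{as:tree}. They are proved in Appendices \ref{app:main} and \ref{app:three}, respectively.

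\begin{theorem}\label{thm:general}
Suppose Assumptions \ref{as:noise} and \ref{as:prior} hold and $\rho\le1/32$. Let $\nu=\sum_aD_a$, which is the expected population when the counts are Poisson. Then \eqref{eq:main} holds with $\varepsilon=49\,\theta^2\rho+\nu e^{-1/(12\rho)}$.
\end{theorem}

\begin{theorem}\label{thm:three}
There is an absolute constant $C$ such that the following holds for infinitely many $N$, every $\rho\in(0,9]$, and either type of noise. There is a design with $n=1$ and $N$ blocks, consisting of three hierarchies of depth two in which each vertex is measured once with variance parameter $9/\rho$, and there is a query $\qb\in\{0,1\}^N$, for which:
\begin{enumerate}[label=(\alph*)]
\item an explicit estimator is unbiased and has variance at most $e^{C/\rho}N^{2/3}$ for every $\betab\in\nn^N$;
\item every affine estimator has MSE at least $N/28$ when the counts are independent Poisson variables with mean one. In particular, the GLS variance is at least $N/28$.
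\end{enumerate}
\end{theorem}

Thus, for Poisson counts and arbitrary designs, the largest budget at which least squares is always nearly optimal is of order $1/\log\nu$. For one or two hierarchies, this budget does not depend on the population or the geography.

\section{The Least Squares Estimator}\label{sec:estimator}

For one hierarchy with full rank matrices $S(v)$, the estimator $\hat\betab$ needs no new algorithm. At each leaf, append $I_n$ to $S(v)$, append the means of its cells to $\yb(v)$, and give these new rows the variances in $D$. The algorithms of \citet{cmz} then return $\qb^\top\hat\betab$ and $\tau^2$.

To find the error of this estimator, let $\cb=(D^{-1}+J)^{-1}\qb$. Then
\begin{equation}\label{eq:tau}
\tau^2=\qb^\top\cb=\cb^\top D^{-1}\cb+\cb^\top J\cb,
\end{equation}
and substituting \eqref{eq:model} into \eqref{eq:ls} gives
\begin{equation}\label{eq:error}
R:=\qb^\top(\betab-\hat\betab)=\cb^\top D^{-1}(\betab-\mub)-\langle S\cb,\ub\rangle .
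\end{equation}
Since $\var(\ub)\le V$, we have $ER^2\le\tau^2$, which is the first inequality in \eqref{eq:main}. The first inequality in \eqref{eq:minimax} follows in the same way.

\begin{remark}\label{rem:latent}
The estimator $\hat\betab$ requires $\mub$ and $D$. Suppose Assumption \ref{as:prior} holds only conditionally on latent variables, such as neighborhood intensities. Applying Theorem \ref{thm:main} conditionally shows that no estimator does much better than least squares with the true conditional means and variances. Nonlinear methods can be very useful for \emph{learning} these weights, and our results do not say how well this can be done.
\end{remark}

\section{Lower Bounds for Arbitrary Estimators}\label{sec:scores}

In this section Assumptions \ref{as:noise} and \ref{as:prior} hold. We call a square integrable random variable $\xi$ a \emph{score for} $\cb\in\rr^N$ if $E(\xi\betab)=\cb$ and $E(\xi T)=0$ for every square integrable estimator $T$. Linear combinations of scores are scores for the corresponding combinations of vectors. The Cauchy--Schwarz inequality gives, for every estimator $T$,
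\begin{equation}\label{eq:cs}
(\qb^\top\cb)^2\le E\xi^2\cdot E(T-\qb^\top\betab)^2 .
\end{equation}
By \eqref{eq:tau}, to prove \eqref{eq:main} it is enough to find a score for $\cb$ with $E\xi^2\le(1+\varepsilon)\cb^\top(D^{-1}+J)\cb$.

For $\zb\in\zz^M$, let $L(\zb)=\exp(\langle\ub,\zb\rangle-\|\zb\|^2/2)$. For both types of noise, this is the likelihood ratio of $\ub+\zb$ with respect to $\ub$. Hence
\begin{equation}\label{eq:L}
E\big(L(\zb)f(\ub)\big)=Ef(\ub+\zb),\qquad E\big(L(\zb)L(\zb')\big)=e^{\langle\zb,\zb'\rangle}.
\end{equation}

\begin{lemma}\label{lem:score}
We have $E\kappa_a=D_a$. For each cell $a$ and each $\zb\in\zz^M$, a score for $\eb_a$ is given by
\[
\xi(\zb,a)=D_a^{-1}\big((\beta_a-\mu_a+\kappa_a)L(\zb)-\kappa_aL(\zb+\sv_a)\big).
\]
\end{lemma}

\begin{proof}
View $\kappa_a$ as a function of $\beta_a$. By definition, $(l-\mu_a+\kappa_a(l))p_a(l)=\kappa_a(l-1)p_a(l-1)\ge0$ for every integer $l$, where terms outside the support are zero. So $E((\beta_a-\mu_a+\kappa_a)f(\beta_a))=E(\kappa_af(\beta_a+1))$, and $f(l)=l$ gives $E\kappa_a=D_a$. Increasing $\beta_a$ by one increases $\yb$ by $\sv_a$, so \eqref{eq:L} implies
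\begin{equation}\label{eq:exchange}
E\big((\beta_a-\mu_a+\kappa_a)L(\zb)f(\betab,\yb)\big)
=E\big(\kappa_af(\betab+\eb_a,\yb+\zb+\sv_a)\big)
=E\big(\kappa_aL(\zb+\sv_a)f(\betab+\eb_a,\yb)\big)
\end{equation}
whenever the left side is absolutely integrable. Now take $f=T(\yb)$ and $f=\betab$.
\end{proof}

The freedom to choose $\zb$ explains why two hierarchies are special. Take Poisson counts. The usual choice $\zb=\boldsymbol 0$ gives the scores $\beta_a/\mu_a-L(\sv_a)$, whose variance matrix is $D^{-1}+g[J]$ with $g(x)=e^x-1$. For one hierarchy, we show that $g[J]$ is comparable to $J$. For two hierarchies, write $\sv_a=\sv_a^{(1)}+\sv_a^{(2)}$ and $J=J_1+J_2$ accordingly. Then $g[J]$ contains $J_1\circ J_2$, which acts as if intersections of vertices of the two trees had been measured. The choice $\zb=-\sv_a^{(1)}$ gives instead
\[
(\beta_a/\mu_a)L(-\sv_a^{(1)})-L(\sv_a^{(2)}).
\]
Each hierarchy now appears in only one of the two terms, and the products disappear. There is no third term for a third hierarchy.

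The following lemma records this construction, together with a refinement for small $\rho$. It is proved in Appendix \ref{app:scores}.

\begin{lemma}\label{lem:matrix}
Divide the rows of $S$ into two groups, one of which may be empty, and write $J=J_1+J_2$ accordingly. Let $(\delta_1,\delta_2)$ be either $(e^\rho-1,e^\rho-1)$ or, if $\rho\le1/32$, $(49\rho,16e^{-1/(12\rho)})$. There is an entire function $g(x)=x+\sum_{j\ge2}g_jx^j$, with $g_j\ge0$ and $g'(\rho)\le1+\delta_2$, such that each $\cb\in\rr^N$ has a score $\xi$ with
\[
E\xi^2\le\cb^\top\big((1+\theta^2\delta_1)D^{-1}+g[J_1]+g[J_2]\big)\cb .
\]
\end{lemma}

\section{A Design With Three Hierarchies}\label{sec:three}

This section describes the design and the estimator of Theorem \ref{thm:three}. \citet{mss} show that, for infinitely many $m$, there is a connected 3-regular bipartite graph on $m$ nodes whose adjacency eigenvalues, apart from $\pm3$, lie in $[-2\sqrt2,2\sqrt2]$. Fix such a graph. Let $\chi_r=1$ for each left node $r$ and $\chi_r=-1$ for each right node. Let $B$ be the edge-by-node matrix with entry $\chi_r$ when $r$ is an end of the edge, and zero otherwise. The nonzero eigenvalues of the Laplacian $\lap=B^\top B$ lie in $[1/6,6]$. By K\"onig's theorem, the edges can be divided into three perfect matchings.

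Give each node its own set of $\lceil m^{2/3}\rceil$ blocks, so that $N=m\lceil m^{2/3}\rceil$. Each matching defines a hierarchy. The children of the root are the edges of the matching, and the children of an edge are the blocks of its two ends. The count of every vertex is measured once with parameter $\sigma^2=9/\rho\ge1$. The query is the population of the blocks of the left nodes.

Let $h_r$ be $\chi_r$ times the population of node $r$, and let $\bar h$ be the average of the $h_r$. The query equals half the sum of $m\bar h$ and the total population. The measurements of the edges are $\yb_E=B\hb+\ub_E$. They are unchanged by adding a constant to $\hb$, so a linear unbiased estimator must rely on the block measurements to learn $\bar h$. However, each $h_r$ is an integer, so the edges reveal $\bar h$ modulo one. The following estimator uses this.

\begin{enumerate}[label=\arabic*.]
\item Let $\hat h_0$ be the estimate of $\bar h$ obtained by replacing each block count with its measurement in the first hierarchy.
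\item With $\lap^+$ denoting the pseudoinverse, compute
\[
A=\frac1m\sum_r\exp\Big(2\pi\ii\big((\lap^+B^\top\yb_E)[r]+\hat h_0\big)\Big),\qquad
\omega=\frac1m\sum_rE\cos\big(2\pi(\lap^+B^\top\ub_E)[r]\big).
\]
The constant $\omega$ depends only on the design.
\item Let $\hat h=\hat h_0-\mathrm{Im}(A)/(2\pi\omega)$. Return $(y_0+m\hat h)/2$, where $y_0$ is the root measurement of the first hierarchy.
\end{enumerate}

\begin{remark}
The dependence of Theorem \ref{thm:main} on $\gamma$ and $\rho$ cannot be removed. The design above can be viewed as a single vertex with $n=N$ and $\gamma\le3N$, so the ratio of MSEs can be of order $\gamma^{1/3}e^{-C/\rho}$. For the dependence on $\rho$, consider one Poisson cell with Gaussian noise of variance $1/\rho$. If $\rho\le1$ and $\mu=1/\rho$, then $\tau^2=\mu/2$, and $(y-\mu)^2$ has variance $8\mu^2+\mu$ and covariance $\mu/2$ with $R$. Regressing $R$ on it lowers the MSE by at least $1/36=\rho\tau^2/18$. If $\rho\ge1$ and $\mu\ge1$, then $\tau^2\ge1/(2\rho)$, while rounding $y$ gives MSE $O(e^{-\rho/8})$. So $\varepsilon$ must be at least of order $\rho$ for small $\rho$, and exponential in $\rho$ for large $\rho$.
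\end{remark}

\section{Comparison with Cumings-Menon and Zhuravlev (2024)}\label{sec:comparison}

\citet{cmz} assume one hierarchy in which each $S(v)$ has full column rank, so Assumption \ref{as:tree}(a) holds for some $\gamma$. They weight by the exact noise variances, which can only lower the variance relative to $\tilde\betab$. Under Assumption \ref{as:noise}, Theorem \ref{thm:minimax} therefore extends their optimality result from linear unbiased estimators to all estimators, in the minimax sense and at the cost of the factor $1+\varepsilon$. Their finite sample result on coverage requires normal errors. Theorem \ref{thm:ci}(b) gives approximate coverage for discrete Gaussian errors when $\gamma\rho$ is small, and it shows that the length is nearly optimal.

For two trees, their data product takes an inverse-variance weighted mean of the two single-tree estimates for each geographic entity. Our theorems concern the joint least squares estimator, which can be much more accurate. For example, let $n=1$, let all variances be one, and divide the blocks into sets $H_1,H_2,H_3$ of size $m$. Let the middle level of the first tree be $\{H_1,H_2\cup H_3\}$, and let that of the second be $\{H_2,H_1\cup H_3\}$. The joint estimate for $H_1\cup H_2$ has variance at most $2$. In the first tree, adding one person to each block of $H_2$ and removing one from each block of $H_3$ changes the query by $m$ and changes only $2m$ measurements, each by one. So this tree alone gives variance at least $m/2$. The same is true of the second tree, and the weighted mean has variance at least $m/4$.

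Their data product also uses totals that are known exactly. Remark \ref{rem:invariants} in Appendix \ref{app:main} extends the first bound of Theorem \ref{thm:main} to exact totals of disjoint sets of cells, for one hierarchy and Poisson counts.

\section{Conclusion}\label{sec:conclusion}

This paper bounds the advantage of arbitrary estimators over least squares when counts are released with Gaussian or discrete Gaussian noise. For one or two hierarchies and independent counts, the ratio of MSEs is $1+O(\rho)$ as $\rho\to0$ with $\gamma$ and $\theta$ fixed, uniformly over trees, populations, and queries. For three hierarchies the ratio is unbounded at every fixed budget $\rho\le9$. Within the scope of our assumptions, this suggests that efforts to improve on least squares are best spent on modeling the means and variances of the cells. It remains open to find the size of the gap at the 2020 production settings, and to find how much is lost when these weights must be estimated.

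\appendix

\section{Derivation of the Scores}\label{app:scores}

\subsection{Additional Notation}

For a real power series $f(x)=\sum_jf_jx^j$, let $\|f\|_r^2=\sum_jj!f_j^2r^j$. This norm is monotone in the absolute values of the coefficients. If $Z$ is a complex Gaussian variable whose real and imaginary parts are independent $N(0,r/2)$ variables, then $\|f\|_r^2=E|f(Z)|^2$, since the powers $Z^j$ are orthogonal and $E|Z|^{2j}=j!r^j$.

For an integer $K\ge1$, truncate the expansion of $x=\log(1+(e^x-1))$ to define $F$ and $\phi_0,\dots,\phi_K$ by
\[
F(x)=\sum_{j=1}^K\frac{(-1)^{j+1}}{j}(e^x-1)^j=\sum_{k=0}^K\phi_ke^{kx}.
\]
Then $F(0)=0$ and $F'(x)=1-(1-e^x)^K$, so $\sum_k\phi_k=0$ and $\sum_kk\phi_k=1$. Let
\[
g(r)=\sum_{k,l}\phi_k\phi_le^{klr}=\sum_jj!F_j^2r^j .
\]
This function has the form required in Lemma \ref{lem:matrix}, and differentiating term by term gives
\begin{equation}\label{eq:gprime}
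g'(\rho)=\|F'\|_\rho^2=1+\|(e^x-1)^K\|_\rho^2 .
\end{equation}

\begin{lemma}\label{lem:norm}
If $j\ge1$ and $(j+1)\rho\le1/16$, then $\|(e^x-1)^j\|_\rho^2\le\|e^x(e^x-1)^j\|_\rho^2\le(4j\rho)^j$.
\end{lemma}

\begin{proof}
The first inequality holds coefficient by coefficient. For the second, use $|e^Z-1|\le|Z|e^{|\mathrm{Re}Z|}$ and the Cauchy--Schwarz inequality to bound the squared norm by
\[
\big(E|Z|^{4j}\big)^{1/2}\big(Ee^{4(j+1)|\mathrm{Re}Z|}\big)^{1/2}
\le\rho^j\sqrt{(2j)!}\,\sqrt2\,e^{2(j+1)^2\rho}
\le\sqrt2\,(2j\rho)^je^{j/4}.
\]
The result follows from $2\sqrt2\,e^{1/4}<4$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:matrix}}

Write $\sv_a=\sv_a^{(1)}+\sv_a^{(2)}$, where the two vectors are supported on the two groups of rows. Since $\sum_kk\phi_k=1$, Lemma \ref{lem:score} shows that
\[
\xi_a=\sum_{k=1}^K\phi_k\sum_{l=0}^{k-1}\xi\big(l\sv_a-k\sv_a^{(1)},a\big)
\]
is a score for $\eb_a$. The terms containing $\kappa_a$ telescope in $l$, so $\xi_a=D_a^{-1}((\beta_a-\mu_a)W_a-\kappa_aU_a)$, where
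\[
W_a=\sum_k\phi_k\sum_{l=0}^{k-1}L\big(l\sv_a^{(2)}-(k-l)\sv_a^{(1)}\big),\qquad
U_a=\sum_k\phi_k\Big(L\big(k\sv_a^{(2)}\big)-L\big(-k\sv_a^{(1)}\big)\Big).
\]
These variables depend only on $\ub$, and $EW_a=1$ and $EU_a=0$. The two groups of rows are orthogonal and $g(0)=0$, so \eqref{eq:L} gives
\begin{equation}\label{eq:covU}
E(U_aU_{a'})=g(J_1[a,a'])+g(J_2[a,a']).
\end{equation}
In particular $EU_a^2\le g(\rho)$, because $g$ is increasing and superadditive on $[0,\infty)$.

We next choose $K$ so that
\begin{equation}\label{eq:three}
\var(W_a)\le\delta_1,\qquad EU_a^2\le\delta_1,\qquad g'(\rho)\le1+\delta_2 .
\end{equation}
For the first pair $(\delta_1,\delta_2)$, take $K=1$. Then $g(x)=e^x-1$ and $W_a=L(-\sv_a^{(1)})$, so \eqref{eq:three} is immediate.

For the second pair, take $K=\lfloor1/(16\rho)\rfloor-1\ge1$. By \eqref{eq:gprime} and Lemma \ref{lem:norm}, $g'(\rho)-1\le4^{-K}\le16e^{-1/(12\rho)}$. Also $EU_a^2\le\rho g'(\rho)\le2\rho$. To bound $\var(W_a)$, let $\rho_h=\|\sv_a^{(h)}\|^2$ for $h=1,2$, and define
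\[
w(x,t)=\sum_k\phi_k\sum_{l=0}^{k-1}e^{(k-l)x+lt}=\sum_{i,j}w_{ij}x^it^j .
\]
Expanding the exponential in \eqref{eq:L} gives $EW_a^2=\sum_{i,j}i!\,j!\,w_{ij}^2\rho_1^i\rho_2^j$. Summing the geometric series in $l$ gives
\[
w(x,t)=e^x\,\frac{F(x)-F(t)}{e^x-e^t}
=e^x\sum_{j=1}^K\frac{(-1)^{j+1}}{j}\sum_{i=0}^{j-1}(e^x-1)^i(e^t-1)^{j-1-i}.
\]
So each $|w_{ij}|$ is at most the corresponding coefficient of $f(x+t)$, where $f(x)=e^x\sum_{j=0}^{K-1}(e^x-1)^j$. That coefficient is $\binom{i+j}{i}f_{i+j}$, and the binomial theorem gives $EW_a^2\le\|f\|_{\rho_1+\rho_2}^2\le\|f\|_\rho^2$. Since $f(0)=1$, Lemma \ref{lem:norm} implies
\[
\var(W_a)^{1/2}\le\|f-1\|_\rho\le\sqrt{e^\rho-1}+\sum_{j\ge1}\sqrt{4j\rho}\;2^{1-j}\le7\sqrt\rho,
\]
where we used $\sum_j\sqrt j\,2^{1-j}\le\sqrt8$. This proves \eqref{eq:three}.

Finally, $\xi=\sum_ac_a\xi_a$ is a score for $\cb$. Conditionally on $\ub$, the $\xi_a$ are independent with means $-U_a$. Also,
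\[
D_a(\xi_a+U_a)=(\beta_a-\mu_a)+\big((W_a-1)(\beta_a-\mu_a)-U_a(\kappa_a-D_a)\big).
\]
The second term has mean zero given $\betab$, so it is orthogonal to the first. By \eqref{eq:three}, its $L^2$ norm is at most $\sqrt{\delta_1D_a}+(\theta-1)\sqrt{\delta_1D_a}$. Therefore
\[
E\xi^2=\sum_ac_a^2E(\xi_a+U_a)^2+E\Big(\sum_ac_aU_a\Big)^2
\le(1+\theta^2\delta_1)\,\cb^\top D^{-1}\cb+\cb^\top\big(g[J_1]+g[J_2]\big)\cb,
\]
where the last term follows from \eqref{eq:covU}. \qed

\section{Proof Least Squares Is Nearly Optimal}\label{app:main}

The next two lemmas show that entrywise powers of the information matrix of a hierarchy are controlled by the matrix itself.

\begin{lemma}\label{lem:cone}
For a hierarchy satisfying Assumption \ref{as:tree}, there is a closed convex cone $\cone$ of positive semidefinite $n\times n$ matrices that contains every $J(v)$, is closed under entrywise products, and satisfies
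\[
J(v)\circ G\le\gamma\big(\max_iG[i,i]\big)J(v)\qquad\text{for all }v\in\tree\text{ and }G\in\cone .
\]
\end{lemma}

\begin{proof}
The inequality is trivial at unmeasured vertices. In case (a), let $\cone$ consist of all positive semidefinite matrices. Let $\lambda$ be the largest eigenvalue of $J(v)$. The Schur product theorem gives $J(v)\circ G\le\lambda I_n\circ G$, and $\lambda I_n\le\gamma J(v)$.

In case (b), let $Q_\pi[i,i']$ be one if $i$ and $i'$ lie in the same part of $\pi$, and zero otherwise. Let $\cone$ be the cone generated by these positive semidefinite matrices. We have $J(v)=\sum_\pi\rho(v,\pi)Q_\pi$, and $Q_\pi\circ Q_{\pi'}$ is the matrix of the common refinement. If $G\in\cone$ has coefficients summing to $d$, then its diagonal entries equal $d$. The matrix $J(v)\circ G$ is then a nonnegative combination of the $Q_\pi$ with coefficients summing to $d\sum_\pi\rho(v,\pi)$. So the coefficient of each $Q_\pi$ is at most $\gamma d\rho(v,\pi)$.
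\end{proof}

\begin{lemma}\label{lem:power}
Let $J_h$ be the part of $J$ contributed by a hierarchy satisfying Assumption \ref{as:tree}. If $f(x)=\sum_{j\ge2}f_jx^j$ is entire with $f_j\ge0$, then $f[J_h]\le\gamma f'(\rho)J_h$.
\end{lemma}

\begin{proof}
Let $H(v)\in\cone$ be the sum of $J(w)$ over the strict ancestors $w$ of $v$. If $v$ is the closest common ancestor of the blocks $b$ and $b'$, then the $n\times n$ submatrix of $J_h$ for these blocks is $H(v)+J(v)$. Telescoping along the path from the root to $v$ gives
\[
\cb^\top f[J_h]\cb=\sum_{v\in\tree}\cb(v)^\top\big(f[H(v)+J(v)]-f[H(v)]\big)\cb(v).
\]
The matrix in parentheses equals $J(v)\circ G$, where $G=\int_0^1f'[H(v)+tJ(v)]\,dt$. Since $f'(0)=0$, we have $G\in\cone$. The diagonal entries of $H(v)+J(v)$ are at most $\rho$, so those of $G$ are at most $f'(\rho)$. The result follows from Lemma \ref{lem:cone} and $\cb^\top J_h\cb=\sum_v\cb(v)^\top J(v)\cb(v)$.
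\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:matrix} with the hierarchies as the groups of rows. Lemma \ref{lem:power} with $f(x)=g(x)-x$ gives $g[J_h]\le(1+\gamma\delta_2)J_h$. So each $\cb$ has a score with
\begin{equation}\label{eq:scorebound}
E\xi^2\le\big(1+\max\{\theta^2\delta_1,\gamma\delta_2\}\big)\,\cb^\top(D^{-1}+J)\cb .
\end{equation}
The result follows from \eqref{eq:tau} and \eqref{eq:cs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Apply Lemma \ref{lem:matrix} with $J_1=0$ and the second pair $(\delta_1,\delta_2)$. Each entry of $g[J]-J$ has absolute value at most $g(\rho)-\rho\le\rho\delta_2\le e^{-1/(12\rho)}$. By the Cauchy--Schwarz inequality, $(\sum_a|c_a|)^2\le\nu\,\cb^\top D^{-1}\cb$. Hence $g[J]\le J+\nu e^{-1/(12\rho)}D^{-1}$, and the result follows from \eqref{eq:tau} and \eqref{eq:cs}.
\end{proof}

\begin{remark}\label{rem:invariants}
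Suppose there is one hierarchy, the counts are Poisson, and the totals $t(\betab)$ of some disjoint sets of cells are also observed exactly. Let $\cb$ sum to zero over each of these sets. The score with $K=1$ and $J_2=0$ is $\xi=\sum_ac_a((\beta_a/\mu_a)L(-\sv_a)-1)$. By \eqref{eq:exchange}, $E(\xi T(\yb,t(\betab)))=\sum_ac_aE(T(\yb,t(\betab+\eb_a))-T(\yb,t(\betab)))$. This is zero, since each expectation depends only on the set containing $a$ and vanishes if there is none. So \eqref{eq:cs} and \eqref{eq:scorebound} still apply. The maximum of $(\qb^\top\cb)^2/\cb^\top(D^{-1}+J)\cb$ over such $\cb$ is the nominal variance of equality constrained least squares. That estimator therefore satisfies \eqref{eq:main} with $\varepsilon=\gamma(e^\rho-1)$.
\end{remark}

\section{Proof GLS Is Nearly Minimax}\label{app:minimax}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Let the counts be independent Poisson variables with common mean $\lambda$. The worst-case MSE is at least the MSE averaged over this prior, and $\tau^2\to\tau_0^2$ as $\lambda\to\infty$. So the first claim follows from Theorem \ref{thm:main}.

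For the second claim we keep this prior, for which
\[
\xi(\zb,a)=(\beta_a/\lambda-1)L(\zb)-\big(L(\zb+\sv_a)-L(\zb)\big).
\]
The first term tends to zero in $L^2$ as $\lambda\to\infty$. Let $\cb=J^{-1}\qb$. Let $\db_{v,i}\in\zz^M$ be column $i$ of $S(v)$, padded with zeros, and let $\zb_{v,i}=-\sum_w\db_{w,i}$, where the sum is over the strict ancestors of $v$. A \emph{descent} from $v$ moves repeatedly to a uniformly chosen child. Let $p(v,b)$ be the probability that it ends at block $b$.

Define $\bar\cb(v)=\cb(v)$ at the root, and $\bar\cb(w)=\cb(w)-\cb(v)/\card(\children(v))$ for $w\in\children(v)$. Unrolling this definition gives $\cb(b)=\sum_vp(v,b)\bar\cb(v)$, so
\[
\xi=\sum_{v,i}\bar\cb(v)[i]\sum_bp(v,b)\,\xi\big(\zb_{v,i},(b,i)\big)
\]
is a score for $\cb$. Let $Y_{v,i}=\sum_bp(v,b)L(\zb_{v,i}+\sv_{(b,i)})$. Let $\bar Y_{v,i}$ be the average of $Y_{w,i}$ over $w\in\children(v)$, or one if $v$ is a leaf. Then $Y_{v,i}=L(\db_{v,i})\bar Y_{v,i}$. Siblings share the same $\zb_{v,i}$, and their vectors $\bar\cb$ sum to zero. Thus the terms $L(\zb_{v,i})$ cancel, except at the root, where they equal one. As $\lambda\to\infty$, the variable $-\xi$ therefore converges in $L^2$ to
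\[
\sum_{v,i}\bar\cb(v)[i]\,Y_{v,i}-\sum_ac_a
=\sum_{v,i}\cb(v)[i]\,(Y_{v,i}-\bar Y_{v,i})
=\sum_{v}\sum_i\cb(v)[i]\,\big(L(\db_{v,i})-1\big)\bar Y_{v,i}.
\]

The term for $v$ depends only on the noise at $v$ and its descendants, and it has mean zero given the noise at all other vertices. So the terms for distinct vertices are uncorrelated. Take two independent descents from $v$. Let $\ell$ be the number of strict descendants of $v$ that both visit, and let $O\in\cone$ be the sum of $J(w)$ over these vertices. By \eqref{eq:L}, the term for $v$ has variance
\[
\cb(v)^\top E\big(\exp[O+J(v)]-\exp[O]\big)\cb(v)=\cb(v)^\top\big(J(v)+J(v)\circ G\big)\cb(v),
\]
where $G=E\int_0^1f[O+tJ(v)]\,dt\in\cone$ and $f(x)=e^x-1$. Since $P(\ell\ge j)\le k^{-j}$, the diagonal entries of $G$ are at most
\[
Ee^{\rho_0(\ell+1)}-1\le e^{\rho_0}\frac{k-1}{k-e^{\rho_0}}-1=\frac{k(e^{\rho_0}-1)}{k-e^{\rho_0}}.
\]
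Lemma \ref{lem:cone} now gives $\lim_{\lambda\to\infty}E\xi^2\le(1+\varepsilon)\cb^\top J\cb$. Since $\cb^\top J\cb=\qb^\top\cb=\tau_0^2$, the claim follows from \eqref{eq:cs}.
\end{proof}

\section{Posterior Distribution and Length of Confidence Intervals}\label{app:ci}

Rescale $\qb$ so that $\tau=1$, and let $\cb$ and $R$ be as in Section \ref{sec:estimator}. Let $\delta^2=\rho+\|\qb\|_\infty^2$ and $\Delta=\max\{\gamma,\theta^2\}\delta^2$. The next lemma shows that the posterior characteristic function of $R$ nearly solves the differential equation of the standard normal one.

\begin{lemma}\label{lem:stein}
Suppose Assumptions \ref{as:noise}--\ref{as:prior} hold and $\Delta\le1/2$. For each $t_0>0$ there is a constant $C(t_0)$, depending only on $t_0$, such that
\[
E\big|E\big((R-\ii t)e^{\ii tR}\mid\yb\big)\big|\le C(t_0)\sqrt\Delta\qquad\text{for }|t|\le t_0 .
\]
\end{lemma}

\begin{proof}
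In this proof $O(\cdot)$ refers to the $L^2$ norm, with constants depending only on $t_0$. Let $\wb=S\cb$ and $r_a=c_a/D_a$. By the definition of $\cb$ and \eqref{eq:tau},
\[
q_a=r_a+\langle\wb,\sv_a\rangle,\qquad\sum_aD_ar_a^2+\|\wb\|^2=1 .
\]
In particular $|\langle\wb,\sv_a^{(h)}\rangle|\le\delta$ and $|r_a|\le2\delta$. Define
\begin{gather*}
X_a(t)=e^{-\ii tr_a-\ii t\langle\wb,\sv_a^{(1)}\rangle}L(-\sv_a^{(1)}),\qquad
Z_a(t)=e^{\ii t\langle\wb,\sv_a^{(2)}\rangle}L(\sv_a^{(2)}),\\
\xi(t)=\sum_ar_a\big((\beta_a-\mu_a+\kappa_a)X_a(t)-\kappa_aZ_a(t)\big).
\end{gather*}
Apply \eqref{eq:exchange} with $\zb=-\sv_a^{(1)}$ and $f=e^{\ii t\qb^\top\betab}T(\yb)$, for bounded $T$. The phases in $X_a$ and $Z_a$ differ by exactly $e^{\ii tq_a}$, so $E(\xi(t)f)=0$. Since $R-\qb^\top\betab$ is a function of $\yb$, this means $E(\xi(t)e^{\ii tR}\mid\yb)=0$. It therefore suffices to show that $\xi(t)=R-\ii t+O(\sqrt\Delta)$.

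The variable $\xi(0)$ is the score for $\cb$ with $K=1$. So $E(\xi(0)R)=1$, and $E\xi(0)^2\le1+2\Delta$ by \eqref{eq:scorebound}. As $ER^2\le1$, we obtain $E(\xi(0)-R)^2\le2\Delta$. It remains to compare $\xi(t)$ with $\xi(0)$. Write
\begin{equation}\label{eq:split}
\xi(t)=\sum_ac_a\big(X_a(t)-Z_a(t)\big)+\sum_ar_a\big((\beta_a-\mu_a)X_a(t)+(\kappa_a-D_a)(X_a(t)-Z_a(t))\big).
\end{equation}
The terms of the second sum are independent with mean zero given $\ub$, and $X_a(t)-X_a(0)$ and $Z_a(t)-Z_a(0)$ are $O(\delta)$. So this sum changes by $O(\theta\delta)$ between $0$ and $t$.

In the first sum, let $\zb_a=-\sv_a^{(1)}$. Since $L(\zb_a)-1=O(\delta)$, we have $X_a(t)=e^{\ii t\langle\wb,\zb_a\rangle}L(\zb_a)-\ii tr_a+O(\delta|r_a|)$. Since $\sum_a|c_ar_a|=\sum_aD_ar_a^2\le1$, this gives
\begin{equation}\label{eq:phase}
\sum_ac_aX_a(t)=\sum_ac_ae^{\ii t\langle\wb,\zb_a\rangle}L(\zb_a)-\ii t\sum_aD_ar_a^2+O(\delta).
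\end{equation}
We claim that, both for $\zb_a=-\sv_a^{(1)}$ and for $\zb_a=\sv_a^{(2)}$,
\begin{equation}\label{eq:tensor}
\sum_ac_a\big(e^{\ii t\langle\wb,\zb_a\rangle}-1\big)L(\zb_a)=\ii t\Big\langle\wb,\sum_ac_a\zb_a\Big\rangle+O(\sqrt{\gamma\rho}).
\end{equation}
By \eqref{eq:L}, any finite combination satisfies $E|\sum_k\alpha_kL(\zb_k)|^2=\sum_{j\ge0}\|\sum_k\alpha_k\zb_k^{\otimes j}\|^2/j!$, where tensor powers carry the induced inner product. Recalling that $L(\boldsymbol 0)=1$, the squared norm of the error in \eqref{eq:tensor} is
\[
\sum_{j\ge0}\frac1{j!}\Big\|\sum_{l\ge1,\ j+l\ge2}\frac{(\ii t)^l}{l!}\sum_ac_a\langle\wb,\zb_a\rangle^l\zb_a^{\otimes j}\Big\|^2 .
\]
Let $p=j+l\ge2$. Since $\|\wb\|\le1$, the sum over $a$ has squared norm at most $\|\sum_ac_a\zb_a^{\otimes p}\|^2=\sum_{a,a'}c_ac_{a'}J_h[a,a']^p$. By Lemma \ref{lem:power} and $\rho\le1/2$, this is at most $\gamma p\rho^{p-1}\le2\gamma\rho$. The last display is thus at most $2\gamma\rho e^{1+2t_0}$, which proves \eqref{eq:tensor}.

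By \eqref{eq:phase} and \eqref{eq:tensor}, the first sum in \eqref{eq:split} changes between $0$ and $t$ by
\[
-\ii t\Big(\sum_aD_ar_a^2+\|\wb\|^2\Big)+O(\sqrt\Delta)=-\ii t+O(\sqrt\Delta). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
Let $\psi(t)=E(e^{\ii tR}\mid\yb)$. Then $\psi'(t)+t\psi(t)=\ii E((R-\ii t)e^{\ii tR}\mid\yb)$. Integrating the derivative of $e^{t^2/2}\psi(t)$ and using Lemma \ref{lem:stein} gives $E|\psi(t)-e^{-t^2/2}|\le C(t_0)\sqrt\Delta\,|t|$ for $|t|\le t_0$. Let $d(\yb)$ be the supremum in part (a). Esseen's smoothing inequality \citep[Section XVI.3]{feller} gives
\[
d(\yb)\le\frac1\pi\int_{-t_0}^{t_0}\frac{|\psi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac4{t_0}.
\]
So $Ed(\yb)\le t_0C(t_0)\sqrt{\Delta_0}+4/t_0$. This can be made as small as desired by choosing $t_0$ and then $\Delta_0$.

An interval of length $\ell(\yb)$ has posterior probability at most $2\Phi(\ell(\yb)/2)-1+2d(\yb)$. If its coverage is at least $1-\alpha$, then concavity of $\Phi$ on $[0,\infty)$ gives
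\[
1-\alpha\le2\Phi\big(E\ell(\yb)/2\big)-1+2Ed(\yb).
\]
For small enough $\Delta_0$, this implies $E\ell(\yb)\ge(1-\eta)2z_\alpha$, which proves (a).

For (b), we return to the original scale and use Poisson counts with common mean $\lambda\to\infty$. The Cauchy--Schwarz inequality gives $q_a^2\le J[a,a]\tau_0^2$, so $\|\qb\|_\infty^2/\tau^2\le2\rho$ for large $\lambda$, and part (a) applies. A CI that is valid for every $\betab$ is valid on average over the prior, so the bound on its length follows from $\tau\to\tau_0$. By \eqref{eq:error}, $R$ converges in $L^2$ to $\qb^\top(\betab-\tilde\betab)$, which depends only on $\ub$. The distribution function of this limit, divided by $\tau_0$, is therefore within $\eta$ of $\Phi$, which gives the coverage.
\end{proof}

\section{Variance Derivations for Three Hierarchies}\label{app:three}

\begin{proof}[Proof of Theorem \ref{thm:three}]
We use the notation of Section \ref{sec:three}, and $C$ denotes an absolute constant that may change from line to line. Each block affects nine measurements, so the budget is $9/\sigma^2=\rho$.

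For part (a), let $x_0=\hat h_0-\bar h$, $\xb=\lap^+B^\top\ub_E$, and $\bar A=m^{-1}\sum_re^{2\pi\ii\xb[r]}$. We have $(\lap^+B^\top\yb_E)[r]=h_r-\bar h+\xb[r]$. Each $h_r$ is an integer, so $A=e^{2\pi\ii x_0}\bar A$. Also $E\bar A=\omega$, by symmetry of the noise.

We first bound $\omega$ from below. For a discrete Gaussian variable $u$, Poisson summation gives
\[
Ee^{\ii tu}=e^{-\sigma^2t^2/2}\,\frac{\sum_{k\in\zz}e^{-2\pi^2\sigma^2k^2}\cosh(2\pi\sigma^2kt)}{\sum_{k\in\zz}e^{-2\pi^2\sigma^2k^2}}\ge e^{-\sigma^2t^2/2},
\]
and for a Gaussian variable equality holds. The squares of the entries in row $r$ of $\lap^+B^\top$ sum to $\lap^+[r,r]\le6$. Hence $\omega\ge e^{-12\pi^2\sigma^2}$, and the estimator is well defined. Its error satisfies
\begin{equation}\label{eq:herr}
\hat h-\bar h=\Big(x_0-\frac{\sin(2\pi x_0)}{2\pi}\Big)-\frac{\mathrm{Im}\big(e^{2\pi\ii x_0}(\bar A-\omega)\big)}{2\pi\omega}.
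\end{equation}
This is an odd function of $\ub$ that does not involve $\betab$, so the estimator is unbiased.

The variable $x_0$ is sub-Gaussian with variance parameter $N\sigma^2/m^2\le2\sigma^2m^{-1/3}$. The first term in \eqref{eq:herr} is at most $7|x_0|^3$ in absolute value, so its second moment is at most $C\sigma^6/m$.

For the second term, let $\db$ be a column of $B^\top$. It is orthogonal to the constant vector, so $\lap^+\db=\frac16\sum_{k\ge0}(I-\lap/6)^k\db$. The matrix $I-\lap/6$ is doubly stochastic, and its eigenvalues on the complement of the constant vector lie in $[0,35/36]$. Thus
\[
\|\lap^+\db\|_1\le\sum_{k\ge0}\min\big\{2,\sqrt{2m}\,(35/36)^k\big\}\le C\log m .
\]
It follows that $\bar A$ is Lipschitz in each of the $3m/2$ elements of $\ub_E$, with constant $C(\log m)/m$. The Efron--Stein inequality gives $E|\bar A-\omega|^2\le C\sigma^2(\log m)^2/m$. Combining these bounds, and using $\sigma\ge1$ and $N\ge m^{5/3}$,
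\[
\var\big((y_0+m\hat h)/2\big)\le e^{C\sigma^2}m(\log m)^2\le e^{C/\rho}N^{2/3}.
\]

For part (b), let $\sigma_*^2$ be the exact variance of one noise variable. Applying \eqref{eq:L} to this variable alone gives $1=E(u(L(1)-1))\le\sigma_*(e^{1/\sigma^2}-1)^{1/2}$, so $\sigma_*^2\ge1/2$. Let $\cb$ equal $\chi_r$ on the blocks of each node $r$. Then $\qb^\top\cb=N/2$ and $\|\cb\|_2^2=N$. The vector $S\cb$ vanishes at the roots and at the edges, so $\|S\cb\|_2^2=3N$. An affine estimator with coefficient vector $\wb$ has MSE at least $\|\qb-S^\top\wb\|_2^2+\sigma_*^2\|\wb\|_2^2$. By the Cauchy--Schwarz inequality,
\[
\frac{N^2}4=\big((\qb-S^\top\wb)^\top\cb+\wb^\top S\cb\big)^2\le\mathrm{MSE}\cdot\big(N+3N/\sigma_*^2\big)\le7N\cdot\mathrm{MSE}.
\]
The GLS estimator is affine, and its MSE equals its variance for every $\betab$, so the last claim follows.
\end{proof}

\end{document}
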